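# The Critical Radius of Risk Variance Penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk variance penalization (RVP) rests on an exact expansion: up to some radius, the worst reweighting of the training risks in a $\chi^2$ ball equals their mean plus a multiple of their standard deviation. Existing uniform guarantees certify a radius proportional to the variance across domains, so they degenerate at invariant predictors. We prove a uniform expansion, for arbitrary bounded loss classes, that remains effective there. For invariant classifiers of VC dimension $d$, with $n$ domains of $m$ points each, the certified radius grows from order $n/m$ to order $n/(d+\log n)$, and the requirement $n\gtrsim md\log^3n$ disappears. This order is optimal for every such class when $m\ge d+\log n$. Under regularity conditions, we also determine the largest valid radius up to a factor $1+o(1)$, simultaneously for all predictors. Our hypothesis contains a domain-level complexity, and we show that the uniform theorem of Xie et al. (2020), which omits it, is false as stated.

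## 1 Introduction

A model trained in a few environments often has to work in others, where the correlations that it learned no longer hold. One response is to prefer predictors whose risk is the same in every environment. Krueger et al. (2021) encourage this with minimax risk extrapolation (MM-REx) and with a variance penalty (V-REx).

Xie et al. (2020) introduce RVP, which penalizes the standard deviation of the training risks. Their main result, Theorem 4, asserts that RVP coincides with a robust objective uniformly over the model class, at a radius proportional to $\sigma_r^2/M^2$. Here $\sigma_r^2$ is the variance of the risk across domains and $M$ bounds the loss. Their hypothesis forces $\sigma_r^2$ to exceed the average variance within a domain. It therefore excludes the nearly invariant predictors that the penalty is designed to find. The uniform theorem of Duchi and Namkoong (2019) does apply to such predictors, but its guarantee gets worse as more data are collected in each domain.

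This paper shows that the relevant quantity is the ratio of the standard deviation of the training risks to their spread. Near invariance both shrink, and the ratio stays large. We prove three kinds of results.

- **A larger radius.** We replace $M$ by the spread, and add the sampling noise to $\sigma_r^2$ (Theorem 2). The complexity of the loss class enters the hypothesis at the pooled sample size $nm$. For finite pseudo-dimension, we obtain a radius for every predictor with no condition on $n$ or $m$ (Theorem 3).
- **The exact radius.** Under regularity conditions we find the first-order asymptotics of the largest valid radius, and of the RVP parameter that reproduces MM-REx (Theorem 4).
- **Sharpness.** The radius has the optimal leading constant, and the optimal order for every VC class (Proposition 5). The domain-level term in our hypothesis cannot be removed (Example 2).

## 2 Related Works

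**Invariance across domains.** Invariant risk minimization (Arjovsky et al., 2019) and group distributionally robust optimization (Sagawa et al., 2020) are the main relatives of RVP. Randomly sampled domains are studied by Blanchard et al. (2011). Dwork et al. (2025) show that VC dimension $d$ gives a domain-level dimension of order at most $d\log(1/\text{margin})$, which is tight. A factor of this form appears in Theorem 3.

**Variance expansions.** The closest result is Theorem 2 of Duchi and Namkoong (2019), recalled in Section 3. It is the strongest finite-sample uniform expansion for general bounded classes that we know, and it relies on Srebro et al. (2010). Duchi et al. (2021) give asymptotic expansions for Donsker classes at a fixed radius parameter. Neither work uses the averaging within domains.

**Empirical processes.** Lower bounds on quadratic processes by truncation are familiar from Koltchinskii and Mendelson (2015). Pooled complexities control block means in robust mean estimation (Minsker, 2018). Our Lemma 9 is a variant of the smooth contraction lemma of Srebro et al. that uses only subsets of the observed sample. Its proof borrows the splitting argument of Alon et al. (1997) and Mendelson and Vershynin (2003), and the decomposition of squares by scale of Bourgain (2014) and Haviv and Regev (2017). Alon et al. (2026) give related covering bounds for partial classes.

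## 3 Preliminaries

Draw $n\ge2$ domains $e_1,\dots,e_n$ independently from $Q$. Given the domains, draw $z_{j1},\dots,z_{jm}$ independently from $P^{e_j}$. A domain together with its data is a *block*. Each $h\in\mathcal H$ has a loss function $f_h$ with values in $[0,M]$, and $\mathcal F=\{f_h\}$. We take $\mathcal H$ countable to avoid questions of measurability. The letters $c,C$ denote positive universal constants unless stated otherwise.

Let $r(h,e)$ and $\sigma^2(h,e)$ be the mean and variance of $f_h$ under $P^e$. Define
$$a_h(e)=r(h,e)-\mathbb E_Q r(h,\cdot),\qquad \Delta(h)=\sup_e|a_h(e)|,$$
$$\sigma_r^2(h)=\mathbb E_Q a_h^2,\qquad \omega^2(h)=\mathbb E_Q\sigma^2(h,\cdot),\qquad v^2(h)=\sigma_r^2(h)+\frac{\omega^2(h)}m .$$
We call $h$ *invariant* if $\Delta(h)=0$. The training risks $\hat r_j(h)=\frac1m\sum_i f_h(z_{ji})$ have variance $v^2(h)$. Write $\bar r(h)$ for their average and $s_n^2(h)=\frac1n\sum_j(\hat r_j-\bar r)^2$. With independent random signs $\epsilon_i$, the worst-case Rademacher complexity is
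$$\mathfrak R_k(\mathcal G)=\sup_{z_1,\dots,z_k}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i=1}^k\epsilon_ig(z_i)\Big|.$$

Fix $\alpha>-1/n$, put $\kappa=1+n\alpha$, and let
$$\mathcal Q_n(\alpha,\rho)=\{q\in\mathbb R^n:\ q_j\ge-\alpha,\ \mathbf 1^\top q=1,\ \|nq-\mathbf 1\|_2^2\le\rho\}.$$
The RVP objective is $\bar r+\lambda s_n$. The MM-REx objective is the maximum of $q^\top\hat r$ over $\mathcal Q_n(\alpha,\infty)$. The expansion that links them is
$$\max_{q\in\mathcal Q_n(\alpha,\rho)}q^\top\hat r(h)=\bar r(h)+\sqrt{\rho/n}\;s_n(h).\tag{1}$$

Theorem 4 of Xie et al. assumes $1-1/\sqrt2<\varepsilon<1$ and
$$\Big(\tfrac12-(1-\varepsilon)^2\Big)\sigma_r^2-\tfrac12\omega^2\ge C\Big[\mathfrak R_{nm}(\mathcal F)^2\log^3(nm)+\frac{M^2(t+\log\log nm)}{nm}+M\sqrt{\frac t{2nm}}\Big].\tag{2}$$
It asserts that, with probability at least $1-4e^{-t}$, (1) holds for all $h$ at
$$\rho=n\kappa^2(1-\varepsilon)^2\sigma_r^2/M^2.\tag{3}$$

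Theorem 2 of Duchi and Namkoong can be applied to the $n$ blocks when $\alpha=0$. With probability at least $1-3e^{-t}$, it gives (1) for all $h$ such that
$$v^2(h)\ge\frac{2\rho M^2}n+C\Big[\mathfrak R_n(\mathcal F)^2\log^3n+\frac{M^2(t+\log\log n)}n\Big].\tag{4}$$

## 4 The Critical Radius

We first express the largest valid radius through the smallest training risk. We then bound it uniformly over the class and compute its asymptotic value. Proofs are in the Appendix.

### 4.1 Connect the radius to the extreme risks

When $s_n(h)>0$, define the studentized extremes (Grubbs, 1950)
$$G_+(h)=\frac{\max_j\hat r_j-\bar r}{s_n},\qquad G_-(h)=\frac{\bar r-\min_j\hat r_j}{s_n},$$
and the *critical radius* $\rho^*(h)=n\kappa^2/G_-(h)^2$. When $s_n(h)=0$, (1) always holds and we set $\rho^*(h)=\infty$.

**Proposition 1.** *Suppose $s_n(h)>0$.*

1. *The expansion (1) holds if and only if $\rho\le\rho^*(h)$.*
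2. *The MM-REx objective equals $\bar r+\kappa G_+s_n$.*
3. *$G_\pm\le\sqrt{n-1}$ and $G_+G_-\ge1$. In particular, $\rho^*(h)\ge\kappa^2$.*

These facts are known. The first is the feasibility criterion of Duchi and Namkoong and of Xie et al., the second is in Krueger et al., and the third is due to Samuelson (1968) and Bhatia and Davis (2000). Our task is to control $G_\pm$ for all $h$ at once.

### 4.2 Uniform Equivalence

For $\delta\in[0,M]$, let $\mathcal H_\delta=\{h:\Delta(h)\le\delta\}$ and $\mathcal A_\delta=\{a_h:h\in\mathcal H_\delta\}$. Thus $\mathcal H_M$ is the whole class and $\mathcal H_0$ consists of the invariant predictors. Put
$$R=\mathfrak R_n(\mathcal A_\delta)+\mathfrak R_{nm}(\mathcal F),\qquad B=\delta+\frac M{\sqrt m}.$$
For a confidence parameter $t$, the *spread* of $h$ is
$$b(h)=\min\Big\{M,\ \Delta(h)+2\mathfrak R_m(\mathcal F)+M\sqrt{\frac{t+\log n}{2m}}\Big\}.$$

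**Theorem 2.** *There is a universal constant $C$ with the following property. Suppose $0<\varepsilon<1$, $t\ge1$ and $\tau>0$ satisfy*
$$\varepsilon^2\tau^2\ge C\Big[R^2\log^3\Big(e+\frac B{\varepsilon\tau}\Big)+\frac{B^2t}n\Big].\tag{5}$$
*Then, with probability at least $1-4e^{-t}$, every $h\in\mathcal H_\delta$ with $v(h)\ge\tau$ has $s_n(h)>0$ and*
$$G_\pm(h)\le\frac{b(h)}{(1-\varepsilon)v(h)}.\tag{6}$$
*Consequently (1) holds for every such $h$ and every*
$$\rho\le n\kappa^2(1-\varepsilon)^2\,\frac{\sigma_r^2(h)+\omega^2(h)/m}{b(h)^2}.\tag{7}$$

The radius (7) is never smaller than (3). The within-domain variance works against (2), whereas here it helps both the hypothesis and the conclusion. The parameter $\varepsilon$ may also be arbitrarily small.

Theorem 2 contains the guarantee (4), up to universal constants. To see this, take $\delta=M$ and $\varepsilon=1/4$. Then $R\le4\mathfrak R_n(\mathcal F)$ and $B\le2M$, and the logarithm in (5) is $O(\log n)$ when $\tau\ge M/\sqrt n$.

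The gain is largest near invariance. Suppose $\mathfrak R_k(\mathcal F)\le M\sqrt{D/k}$ for all $k$, as for Lipschitz losses of norm-bounded linear predictors in a Hilbert space. For invariant predictors with $\omega\asymp M$, the logarithm in (5) is bounded at fixed $\varepsilon$. Then $n\gtrsim D+t$ domains suffice, and the radius is at least of order $n\kappa^2/(D+t+\log n)$. Neither bound depends on $m$.

Theorem 2 also brackets MM-REx. If $g$ is the right side of (6), Proposition 1 places MM-REx between the RVP objectives with $\lambda=\kappa/g$ and $\lambda=\kappa g$.

For finite pseudo-dimension, $\delta$ and $\tau$ need not be chosen in advance. Write $B(h)=\Delta(h)+M/\sqrt m$.

**Theorem 3.** *Suppose $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$. Let $0<\varepsilon<1$ and $t\ge1$. With probability at least $1-4e^{-t}$, (6) holds for every $h\in\mathcal H$ with $v(h)>0$ and*
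$$n\ge C\,\frac{B(h)^2}{\varepsilon^2v(h)^2}\Big(d\log\frac{eM}{\varepsilon v(h)}+t\Big).\tag{8}$$
*Moreover, for arbitrary $n$ and $m$, with probability at least $1-4e^{-t}$ every $h$ with $v(h)>0$ satisfies*
$$\rho^*(h)\ge\frac{c\,n\kappa^2\,v(h)^2}{B(h)^2\,\big[d\log(eM/v(h))+t+\log n\big]}.\tag{9}$$

### 4.3 The exact radius

Consider a sequence of problems indexed by $n\to\infty$, with $M=1$. The class, the distributions and $m$ may all depend on $n$. Put
$$u_n=\sqrt{\frac{2\log n}m},\qquad b_\pm(h)=\sup_e\{\pm a_h(e)+\sigma(h,e)u_n\}.$$
We assume that there are a constant $K\ge1$ and a positive function $\pi$, both independent of $n$, such that for all $h$, both signs and all $\eta\in(0,1)$,
$$\omega(h)\ge\frac1K,\qquad\Delta(h)\le Kv(h),\qquad Q\big\{\pm a_h+\sigma(h,\cdot)u_n\ge(1-\eta)b_\pm(h)\big\}\ge\pi(\eta).\tag{10}$$
The last condition says that nearly extreme domains are not rare.

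**Theorem 4.** *Assume (10). Suppose $\mathcal F$ has pseudo-dimension at most $d$, where $1\le d=o(\log n)$, and that $\log n=o(m)$ and $\log m=n^{o(1)}$. Then*
$$\sup_{h\in\mathcal H}\Big|\frac{G_\pm(h)\,v(h)}{b_\pm(h)}-1\Big|\longrightarrow0\quad\text{in probability.}$$
*Hence, uniformly in $h$, the critical radius and the RVP parameter that reproduces MM-REx are*
$$\rho^*(h)=(1+o_P(1))\,n\kappa^2\frac{v(h)^2}{b_-(h)^2},\qquad\lambda(h)=(1+o_P(1))\,\kappa\frac{b_+(h)}{v(h)}.$$

Condition (10) holds whenever $\omega$ is bounded below and $Q$ is a fixed distribution with full support on finitely many domains. For arbitrary $Q$, it holds for invariant classifiers under the 0–1 loss whose risks stay away from $0$ and $1$. For these classifiers, Theorem 4 gives
$$\rho^*(h)\sim\frac{n\kappa^2}{2\log n},\qquad\lambda(h)\sim\kappa\sqrt{2\log n}.\tag{11}$$

At risk $1/2$, take $t=\sqrt{\log n}$ and let $\varepsilon\to0$ slowly in Theorem 2. The radius (7) is then asymptotic to the one in (11). So (7) cannot be multiplied by any constant larger than one.

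## 5 Examples

**Example 1.** Let $\mathcal H$ be a class of binary classifiers of VC dimension $d\ge1$, with the 0–1 loss. Let $\mathcal I$ be the set of its invariant members with risk in $[1/4,3/4]$.

**Proposition 5.** *For all distributions, all $n,m$ and all $t\ge1$, with probability at least $1-4e^{-t}$,*
$$\inf_{h\in\mathcal I}\rho^*(h)\ge c\kappa^2\Big(1+\frac n{d+t+\log n}\Big).$$
*Conversely, for every such $\mathcal H$ there is a distribution with $\mathcal I=\mathcal H$ such that, whenever $m\ge d+\log n$, with probability at least $c$,*
$$\inf_{h\in\mathcal I}\rho^*(h)\le C\kappa^2\Big(1+\frac n{d+\log n}\Big).$$

The table compares the guarantees on $\mathcal I$ for $\alpha=0$, fixed confidence and $m\ge d+\log n$.

| Guarantee | Requirement | Order of the radius |
|---|---|---|
| Xie et al., Theorem 4 | never satisfied | $0$ |
| Duchi and Namkoong, Theorem 2 | $n\gtrsim md\log^3n$ | $n/m$ |
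| Proposition 5 | none | $1+n/(d+\log n)$, optimal |

**Example 2.** Let $Q$ be uniform on $\{1,\dots,2n\}$, let $P^e$ be the point mass at $e$, and let $\mathcal F$ consist of the indicators of all $n$-element subsets. Then $M=1$, $\sigma_r=1/2$ and $\omega=0$. For $\varepsilon=1/2$ and $t=3$, condition (2) holds once $m$ is large, and (3) equals $n\kappa^2/16$.

With probability at least $1/2$, the domain $e_1$ differs from $e_2,\dots,e_n$. Some loss function is then $0$ at $e_1$ and $1$ at the other training domains. Its critical radius is $n\kappa^2/(n-1)$. Since $4e^{-3}<1/2$, this contradicts Theorem 4 of Xie et al. for $n\ge18$. Their proof treats the $nm$ points as independent, although points in a block share a random domain. For large $n$ and $m$, the same example shows that $\mathfrak R_n(\mathcal A_\delta)$ cannot be dropped from (5).

**Discussions.** By (11), a single RVP parameter reproduces the MM-REx penalty to first order on invariant classifiers. This does not extend to all predictors. If $Q$ is uniform on two domains and $\Delta(h)\gg u_n$, Theorem 4 gives $\lambda(h)\sim\kappa$. The conversion between the two methods can thus vary by a factor $\sqrt{2\log n}$ within one class.

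## 6 Conclusions

The expansion behind RVP holds at invariant predictors, with a radius that does not vanish as the domains grow. We have found its optimal order for VC classes and its exact asymptotic value under (10). Our sharpness results concern the radius. We do not claim that the logarithmic factor in (5) is optimal.

## 7 Appendix

We use symmetrization, the bounded differences inequality, and five standard facts. For (F1)–(F3) see Boucheron et al. (2013), for (F4) Haussler (1995), and for (F5) Ledoux and Talagrand (1991, Lemma 8.1).

**(F1) Contraction.** If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then $\mathbb E\sup_x|\sum_j\epsilon_j\phi(x_j)|\le2L\,\mathbb E\sup_x|\sum_j\epsilon_jx_j|$.

**(F2) Maxima.** Let $Z_l=\sup_{x\in V_l}|\langle\epsilon,x\rangle|$, where $V_1,\dots,V_N$ lie in the Euclidean ball of radius $s$ about the origin. Then $\mathbb P(Z_l>\mathbb EZ_l+u)\le e^{-u^2/(8s^2)}$ and $\mathbb E\max_lZ_l\le\max_l\mathbb EZ_l+Cs\sqrt{\log N}$. If the $V_l$ are singletons, then $\mathbb E\max_lZ_l\le s\sqrt{2\log(2N)}$.

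**(F3) Bousquet's inequality.** Let $Z=\sup_g\frac1k\sum_{i\le k}g(X_i)$, where the $X_i$ are i.i.d., $\mathbb Eg=0$, $\mathbb Eg^2\le s^2$ and $|g|\le U$. With probability at least $1-e^{-t}$, $Z\le2\mathbb EZ+s\sqrt{2t/k}+2Ut/k$.

**(F4) Entropy.** If $\mathcal F$ has pseudo-dimension at most $d$, it has an $L_2(\nu)$ net of radius $u\le M$ and size $(CM/u)^{2d}$, for every probability measure $\nu$. By chaining, $\mathfrak R_k(\mathcal F)\le CM\sqrt{d/k}$.

**(F5) Kolmogorov's lower bound.** For each $\gamma>0$ there are $x_0,c_0>0$ with the following property. If the $\zeta_i$ are i.i.d. with mean $0$, variance $1$ and $|\zeta_i|\le U$, and $x_0\le x\le c_0\sqrt m/U$, then $\mathbb P(\sum_{i\le m}\zeta_i>x\sqrt m)\ge e^{-(1+\gamma)x^2/2}$.

Throughout, put
$$\xi_j(h)=\hat r_j(h)-r(h,e_j),\qquad Y_j(h)=a_h(e_j)+\xi_j(h),\qquad\bar Y=\frac1n\sum_jY_j.$$
Then $\mathbb EY_j=0$, $\mathbb EY_j^2=v^2$ and $\hat r_j-\bar r=Y_j-\bar Y$. Writing $\sigma=\sigma(h,e_j)\le M/2$, we have
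$$\mathbb E[\xi_j^4\mid e_j]\le3\sigma^4/m^2+M^2\sigma^2/m^3\le2M^2\sigma^2/m^2.$$
Together with $(x+y)^4\le8(x^4+y^4)$, this gives
$$\mathbb EY_j(h)^4\le16B(h)^2v(h)^2.\tag{12}$$

### 7.1 Proof of Proposition 1

Let $y=\hat r-\bar r\mathbf 1$. Without the constraints $q_j\ge-\alpha$, Cauchy–Schwarz shows that the maximum in (1) equals the right side. It is attained only at
$$q=\frac1n\Big(\mathbf 1+\sqrt{\rho/n}\,\frac y{s_n}\Big).$$
This vector is feasible exactly when $\sqrt{\rho/n}\,G_-\le\kappa$, which proves the first claim.

The elements of $\mathcal Q_n(\alpha,\infty)$ are the vectors $\kappa q'-\alpha\mathbf 1$ with $q'$ a probability vector. This proves the second claim.

Finally, $y_j^2=(\sum_{i\ne j}y_i)^2\le(n-1)(ns_n^2-y_j^2)$ gives $G_\pm\le\sqrt{n-1}$. Averaging $(\max y-y_j)(y_j-\min y)\ge0$ over $j$ gives $G_+G_-\ge1$. $\square$

### 7.2 Proof of Theorem 2

A worst-case complexity over all possible blocks gains nothing from averaging, because a block can repeat one point $m$ times. We therefore use only subsets of the observed blocks. For $V\subset\mathbb R^n$ and $S\subset[n]$, define
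$$H_S(V)=\mathbb E_\epsilon\sup_{x\in V}\Big|\sum_{j\in S}\epsilon_jx_j\Big|,\qquad W(V)=\max_{S\ne\emptyset}\frac{H_S(V)}{\sqrt{n|S|\log(en/|S|)}}.$$
Lemmas 6 and 7 bound $W$ by $R$. Lemmas 8 and 9 show that $W$ controls squares. Lemma 10 turns this into a lower bound on $s_n$.

**Lemma 6.** *For any class $\mathcal G$, any points $z_1,\dots,z_k$ with $k\le N$, and any $w\in\mathbb R^k$,*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_iw_ig(z_i)\Big|\le3\sqrt N\,\mathfrak R_N(\mathcal G)\,\|w\|_2.$$

*Proof.* Assume $\|w\|_2=1$, and repeat $z_i$ exactly $p_i=\lceil Nw_i^2\rceil$ times. The list has at most $2N$ points, so its unnormalized Rademacher average is at most $2N\mathfrak R_N(\mathcal G)$.

A sum of $p_i$ signs is symmetric. By Khintchine's inequality, its mean absolute value is at least $\sqrt{p_i/2}\ge\sqrt{N/2}\,|w_i|$. Rademacher averages are convex and nondecreasing in the absolute values of the coefficients. By Jensen's inequality, the average of the list is therefore at least $\sqrt{N/2}$ times the left side. $\square$

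**Lemma 7.** *Let $\mathcal Y=\{(Y_j(h))_{j\le n}:h\in\mathcal H_\delta\}$. Then $\mathbb EW(\mathcal Y)^2\le CR^2$.*

*Proof.* The functional $W$ is a seminorm on arrays indexed by $(j,h)$. By Lemma 6, the array $a_h(e_j)$ contributes at most $3\mathfrak R_n(\mathcal A_\delta)$.

For the array $\xi_j(h)$, condition on the domains. By symmetrization we may replace it by $\frac2m\sum_i\epsilon'_{ji}f_h(z_{ji})$, with fresh signs $\epsilon'$. Now fix the data too. For the new array,
$$H_S=\sup\ \frac2m\sum_{j\in S}\sum_{i\le m}\epsilon'_{ji}\,g_j(z_{ji}),\qquad g_j=\mathbb E_\epsilon[\epsilon_jf^\epsilon],$$
where the supremum is over all maps $\epsilon\mapsto f^\epsilon\in\{\pm f_h:h\in\mathcal H_\delta\}$.

Let $D=3\sqrt{nm}\,\mathfrak R_{nm}(\mathcal F)$. Fix $i$ and put $w=(g_j(z_{ji}))_{j\in S}$. By Lemma 6,
$$\|w\|_2^2=\mathbb E_\epsilon\sum_{j\in S}\epsilon_jw_jf^\epsilon(z_{ji})\le D\|w\|_2 .$$
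Hence $H_S$ is a supremum of linear forms in $\epsilon'$ whose coefficient vectors have norm at most $s=2D/\sqrt m$. The products $\epsilon_j\epsilon'_{ji}$ are independent signs, so Lemma 6 also gives $\mathbb E_{\epsilon'}H_S\le s\sqrt{|S|}$.

Let $L_k=k\log(en/k)\ge k$. There are at most $e^{L_k}$ sets of size $k$. For $u\ge4$, (F2) yields
$$\mathbb P\big(W>(1+u)s/\sqrt n\big)\le\sum_{k=1}^ne^{L_k-u^2L_k/8}\le2e^{-u^2/16}.$$
Since $s/\sqrt n=6\mathfrak R_{nm}(\mathcal F)$, integration completes the proof. $\square$

A family of pairs $U\subset U'\subset[n]$ *shatters* a set $I$ if, for every $E\subset I$, some pair satisfies $E\subset U$ and $(I\setminus E)\cap U'=\emptyset$.

**Lemma 8.** *Let $p>0$. Suppose every pair has $|U|\ge p/2$ and $|U'|\le p$, and the family shatters at most $K$ sets. Then one can select at most $32K^2$ of the sets $U$ so that every $U$ meets a selected set in at least $p/32$ points.*

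*Proof.* Select a maximal subfamily whose sets $U$ meet pairwise in fewer than $p/32$ points. It has the required intersection property. We show by induction that any $N\ge1$ of its members shatter at least $\sqrt{N/32}$ sets. For $N\le32$, the empty set suffices.

For $N>32$, let $\pi_j$ and $\pi'_j$ be the fractions of these pairs with $j\in U$ and $j\in U'$, respectively. Then
$$\sum_j\pi_j\ge\frac p2,\qquad\sum_j\pi'_j\le p,\qquad\sum_j\pi_j^2\le\frac p{32}+\frac pN\le\frac p{16}.$$
If $\pi_j'\ge\sqrt{\pi_j}$ held for all $j$, Hölder's inequality would give
$$\frac p2\le\Big(\sum_j\sqrt{\pi_j}\Big)^{2/3}\Big(\sum_j\pi_j^2\Big)^{1/3}\le\frac p{16^{1/3}},$$
which is false. So $\pi'_j<\sqrt{\pi_j}$ for some $j$.

The subfamilies $\{j\in U\}$ and $\{j\notin U'\}$ are then nonempty and disjoint. Neither shatters a set containing $j$. If both shatter $I$, their union also shatters $I\cup\{j\}$. The number of shattered sets is thus at least the sum of the two counts, and by induction this is at least
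$$\Big(\sqrt{\pi_j}+\sqrt{1-\pi'_j}\Big)\sqrt{N/32}\ge\sqrt{N/32}.\qquad\square$$

**Lemma 9.** *Let $V\subset[0,T]^n$ satisfy $W(V)\le w$, where $w>0$, and $\|x\|_2^2\le n\theta^2$ for all $x\in V$. Then*
$$\mathbb E\sup_{x\in V}\Big|\frac1n\sum_j\epsilon_jx_j^2\Big|\le Cw(\theta+w)\log^{3/2}(e+T/w).$$

*Proof.* The case $V=\{0\}$ is trivial. Otherwise, after decreasing $T$ and rescaling, assume that the supremum of all coordinates is $T=1$. If $w\ge1/2$, (F1) gives the bound $4w\le8w^2$. So let $w<1/2$ and $L=\log(e/w)$.

Singleton sets $S$ give $nw^2\log(en)\ge1$. Either $nw^2\ge1$ or $\log(en)\le2L$. In both cases,
$$nw^2L\ge1/2.\tag{13}$$

*One scale.* Let $0<\gamma\le1/2$ and $nw^2\le p\le n$. Let $\psi:[0,1]\to[0,\gamma]$ be 1-Lipschitz and zero on $[0,\gamma]$. We claim that
$$\mathbb E\sup\Big\{\Big|\sum_j\epsilon_j\psi(x_j)\Big|:\ x\in V,\ \#\{j:x_j>\gamma/2\}\le p\Big\}\le CwL\sqrt{np}.\tag{14}$$
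Empty suprema are taken to be zero.

For $k\ge0$ put $\gamma_k=\gamma\frac{k+1}{k+2}$ and $p_k=(31/32)^kp$. Call $x\in V$ *$(S,k)$-admissible* if $\#\{j\in S:x_j>\gamma_k\}\le p_k$. Define
$$\Gamma_k=\max_S\ \mathbb E\sup_{x\ (S,k)\text{-admissible}}\Big|\sum_{j\in S}\epsilon_j\psi(x_j)\Big|.$$
We must bound $\Gamma_0$, and $\Gamma_k=0$ once $p_k<1$.

Fix $S$ and $k$. To each admissible $x$ attach the pair
$$U_x=\{j\in S:x_j>\gamma_{k+1}\}\subset U'_x=\{j\in S:x_j>\gamma_k\}.$$
If these pairs shatter a set $I$ of size $l\ge1$, then
$$\frac l2(\gamma_{k+1}-\gamma_k)\le H_I(V)\le w\sqrt{nl\log(en/l)}.$$
Either $l\le nw^2$ or $\log(en/l)\le2L$. In both cases,
$$l\le D_k:=8nw^2L(k+3)^4/\gamma^2.$$
There are at most $e^{2LD_k}$ sets of size at most $D_k$. This follows from the bound $(en/D_k)^{D_k}$ when $D_k\le n$, and from the bound $2^n$ otherwise.

Apply Lemma 8 to the pairs with $|U_x|\ge p_k/2$, and add the empty set to the selection. We get at most $33e^{4LD_k}$ sets $I\subset S$, each of size at most $p_k$. Every admissible $x$ has $|U_x\setminus I|\le p_{k+1}$ for one of them, and is then $(S\setminus I,k+1)$-admissible.

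Group the vectors according to $I$. Within a group, the coordinates in $S\setminus I$ contribute at most $\Gamma_{k+1}$. By (F1), those in $I$ contribute at most
$$2w\sqrt{np_k\log(en/p_k)}\le2w\sqrt{np_k(2L+k)}.$$
All the vectors $(\psi(x_j))_{j\in S}$ have norm at most $\gamma\sqrt{p_k}$. By (F2) and (13), taking the maximum over groups adds at most $C\gamma\sqrt{p_kLD_k}$. Therefore
$$\Gamma_k\le\Gamma_{k+1}+C(k+3)^2wL\sqrt{np_k}.$$
Summing over $k$ proves (14).

*All scales.* Let $J=\lceil\log_2(1/w)\rceil\le CL$. For $1\le l\le J$, put
$$\phi_l(u)=\min(u,2^{1-l})^2-\min(u,2^{-l})^2.$$
On $[0,1]$ we have $0\le u^2-\sum_l\phi_l(u)\le w^2$. With $\gamma=2^{-l}$, the function $\phi_l/(4\gamma)$ satisfies the assumptions on $\psi$.

Let $n_l(x)=\#\{j:x_j>2^{-l-1}\}$. A geometric sum gives $\sum_l4^{-l}n_l(x)\le6n\theta^2$. Let $k_l(x)$ be the least positive integer with $4^{-l}n_l(x)\le6n\theta^2k_l/J$. Then $\sum_lk_l\le2J$, so the vector $(k_l)$ takes at most $4^J$ values.

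For one such value, use (14) at scale $l$ with $p=\min\{n,\ 6\cdot4^ln\theta^2k_l/J+nw^2\}$. The expected supremum of $|\sum_j\epsilon_jx_j^2|$ over the corresponding $x$ is at most
$$nw^2+CnwL\sum_l\Big(\theta\sqrt{k_l/J}+2^{-l}w\Big)\le CnwL\big(\theta\sqrt J+w\big).$$
The vectors $(x_j^2)_j$ have norm at most $\theta\sqrt n$. By (F2), the maximum over $(k_l)$ adds $C\theta\sqrt{nJ}$, which is at most $Cn\theta wL$ by (13). $\square$

Now let $T=8B/\sqrt\varepsilon$. For $h\in\mathcal H_\delta$ with $v(h)\ge\tau$, define
$$X_j(h)=\min\Big\{\frac{\tau|Y_j(h)|}{v(h)},\,T\Big\},\qquad\Psi=\mathbb E\sup_h\Big|\frac1n\sum_j\epsilon_jX_j(h)^2\Big|.$$
The expectation is over both the signs and the blocks.

**Lemma 10.** *There is a universal $c_*>0$ with the following property. If $\Psi\le c_*\varepsilon\tau^2$ and $R+B\sqrt{t/n}\le c_*\varepsilon\tau$, then with probability at least $1-3e^{-t}$ all these $h$ satisfy*
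$$s_n(h)\ge(1-\varepsilon/2)v(h),\qquad|\bar Y(h)|\le\varepsilon v(h)/4.\tag{15}$$

*Proof.* By (12), $\mathbb E(\tau Y_j/v)^4\le16B^2\tau^2$. Hence
$$\mathbb EX_j^2\ge\tau^2-16B^2\tau^2/T^2=(1-\varepsilon/4)\tau^2.$$
By symmetrization and (F3), with probability at least $1-e^{-t}$,
$$\sup_h\Big(\mathbb EX_1^2-\frac1n\sum_jX_j^2\Big)\le4\Psi+4B\tau\sqrt{2t/n}+\frac{2T^2t}n\le\frac{\varepsilon\tau^2}4.$$
On this event $\frac1n\sum_jY_j^2\ge(1-\varepsilon/2)v^2$ for every $h$ under consideration.

Next apply symmetrization and bounded differences to the $n$ domains, and then conditionally to the $nm$ points. With probability at least $1-2e^{-t}$,
$$\sup_h|\bar Y(h)|\le2R+B\sqrt{2t/n}\le\varepsilon\tau/4.$$
On both events, $s_n^2\ge(1-\varepsilon/2-\varepsilon^2/16)v^2\ge(1-\varepsilon/2)^2v^2$. $\square$

*Completion of the proof.* We may assume $R>0$ and $\tau\le B$, since otherwise no $h$ qualifies. Apply Lemma 9, conditionally on the blocks, with
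$$V=\{(X_j(h))_j\},\qquad w=2W(\mathcal Y)+R,\qquad\theta^2=\sup_h\frac1n\sum_jX_j(h)^2.$$
Here $W(V)\le w$ by (F1), because $\tau/v(h)\le1$. Symmetrization gives $\mathbb E\theta^2\le\tau^2+2\Psi$. Put $R'=R\log^{3/2}(e+T/R)$. Lemma 7 and Cauchy–Schwarz give
$$\Psi\le CR'\big(\sqrt{\tau^2+2\Psi}+R\big),\qquad\text{and hence}\qquad\Psi\le C(R'\tau+R'^2).$$
Since $1/\varepsilon\le B/(\varepsilon\tau)$ and $R\le\varepsilon\tau$,
$$\log(e+T/R)\le C\log\Big(e+\frac B{\varepsilon\tau}\Big)+\log\frac{\varepsilon\tau}R.$$
Also $u\log^{3/2}(1/u)\to0$ as $u\to0$. A large enough constant in (5) therefore makes $R'/(\varepsilon\tau)$ as small as we wish, and Lemma 10 applies.

Apply symmetrization and bounded differences within each domain, and take a union bound. With probability at least $1-e^{-t}$,
$$\max_j\sup_{h\in\mathcal H}|\xi_j(h)|\le\beta:=2\mathfrak R_m(\mathcal F)+M\sqrt{\frac{t+\log n}{2m}}.\tag{16}$$
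Suppose (15) and (16) hold, and put $b_0=\Delta(h)+\beta$. Then $b_0\ge\max_j|Y_j|\ge s_n\ge v/2$, so $|\bar Y|\le\varepsilon b_0/2$. As $|\hat r_j-\bar r|\le M$ always holds, we obtain
$$\max_j|\hat r_j-\bar r|\le(1+\varepsilon/2)\,b(h).$$
Since $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$, this proves (6). Proposition 1 then gives (7). $\square$

### 7.3 Proof of Theorem 3

Fix any $k$ blocks. Let $\nu$ be the equal mixture of their pooled empirical measure and $\int P^e\,dQ(e)$. By Jensen's inequality,
$$\frac1k\sum_{j\le k}\big(Y_j(h)-Y_j(h')\big)^2\le4\|f_h-f_{h'}\|_{L_2(\nu)}^2.\tag{17}$$
By (F4), the vectors $(Y_j(h))_j$ have a net of radius $u\le M$ and size $(CM/u)^{2d}$ in the normalized Euclidean norm. The same holds for $(a_h(e_j))_j$, using $\frac1k\sum_jP^{e_j}$ in place of the empirical measure. After a change of $C$, any subfamily has such a net among its own members.

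Fix $\delta$, $\tau\le M$ and a small universal $c_1>0$. The map $y\mapsto\min(|y|,T)^2$ is $2M$-Lipschitz on $[-M,M]$. Discretizing also the factor $\tau/v(h)\in[0,1]$, we get a net for the vectors $(X_j(h)^2)_j$ of radius $c_1\varepsilon\tau^2$ and size $N$, where
$$\frac{2\log(2N)}n\le\zeta:=\frac{Cd}n\log\frac{eM}{c_1\varepsilon\tau}.$$
Symmetrization and (F1) give $\mathbb E\sup_h\frac1n\sum_jX_j^4\le16B^2\tau^2+8T^2\Psi$. By (F2),
$$\Psi\le c_1\varepsilon\tau^2+\sqrt{\zeta(16B^2\tau^2+8T^2\Psi)},\qquad\text{so}\qquad\Psi\le2c_1\varepsilon\tau^2+8B\tau\sqrt\zeta+8T^2\zeta.$$
A net of radius $c_1\varepsilon\tau$ for $\mathcal A_\delta$, together with (F2) and (F4), likewise gives $R\le c_1\varepsilon\tau+CB\sqrt\zeta$. Taking $c_1=c_*/4$, we see that Lemma 10 applies whenever
$$n\varepsilon^2\tau^2\ge CB^2\Big(d\log\frac{eM}{\varepsilon\tau}+t\Big).\tag{18}$$

Consider the grid $\tau=M2^{-i}$, $\delta=M2^{-k}$, with $i\ge1$ and $0\le k\le i$. Use the confidence parameter $t+2i$, and apply Lemma 10 at every grid point that satisfies (18) with this parameter. The total failure probability is at most
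$$3e^{-t}\sum_{i\ge1}(i+1)e^{-2i}\le3e^{-t}.$$

Let $h$ satisfy (8). Since $v(h)\le M/2$, we can choose a grid value with $\tau\le v(h)<2\tau$. Choose the smallest grid value $\delta\ge\max\{\Delta(h),\tau\}$. As $v(h)\le B(h)$, we have $B\le3B(h)$. Also $i\le C\log(eM/v(h))$. Thus (8) implies (18) at this grid point, and (15) holds for $h$. A single use of (16), with the original $t$, now gives (6).

For (9), take $\varepsilon=1/2$. If (8) holds, use (6) and $b(h)^2\le CB(h)^2(d+t+\log n)$. If it fails, the right side of (9) is at most $\kappa^2$ for small $c$, and Proposition 1 applies. $\square$

### 7.4 Proof of Theorem 4

In this proof, constants may depend on $K$. Replacing $f_h$ by $1-f_h$ exchanges the signs, so we treat $G_+$.

By (10), $v\ge1/(K\sqrt m)$ and $B(h)\le2Kv$. Averaging over $e$ gives $b_+\ge u_n\mathbb E_Q\sigma\ge u_n/K^2$. The Bhatia–Davis inequality gives $\sigma_r^2\le\Delta\sup_ea_h(e)\le Kvb_+$. Moreover $\omega^2/m\le vu_n$. Hence
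$$u_n+v(h)\le Cb_+(h).\tag{19}$$
Fix $\eta\in(0,1/4)$.

*Upper bound on the maximum.* Conditionally on $e_j$, apply (F3) with $t=(1+\eta)^2\log n$ to the functions
$$\pm\frac{f_h-r(h,e_j)}{\sigma(h,e_j)+\eta}.$$
They are bounded by $1/\eta$ and have variance at most one. The expected supremum is at most $C\sqrt{d/m}/\eta=o(u_n)$, and $t/(\eta m)=o(u_n)$. By a union bound, with probability tending to one,
$$|\xi_j(h)|\le(1+2\eta)\big(\sigma(h,e_j)+\eta\big)u_n\qquad\text{for all }j,h.$$
On this event, (10) and (19) give, for all $h$,
$$\max_jY_j(h)\le(1+C\eta)b_+(h),\qquad\max_j\frac{|Y_j(h)|}{v(h)}\le T_n:=C\sqrt{\log n}.\tag{20}$$

*Mean and variance.* Let $Z_j(h)$ be $Y_j(h)/v(h)$ clipped to $[-T_n,T_n]$. By (12), $\mathbb E(Y_j/v)^4\le64K^2$. Hence $\mathbb EZ_j\to0$ and $\mathbb EZ_j^2\to1$, uniformly in $h$.

Use (17) and discretize $1/v(h)\le K\sqrt m$. The families $(Z_j)_j$ and $(Z_j^2)_j$ then have nets of radius $1/n$ and logarithmic size $Cd\log(nm)=n^{o(1)}$. By symmetrization and (F2), the expected uniform deviations of their averages are at most $2/n+T_n^2n^{-1/2+o(1)}$, which tends to zero. Clipping has no effect on the event (20). Therefore, in probability,
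$$\sup_h\frac{|\bar Y(h)|}{v(h)}\to0,\qquad\sup_h\Big|\frac{s_n(h)}{v(h)}-1\Big|\to0.\tag{21}$$

*Lower bound on the maximum.* For large $n$, uniformly in $h$ and $e$,
$$\mathbb P\big(\xi_1(h)\ge(\sigma(h,e)-2\eta)u_n\mid e_1=e\big)\ge n^{-1+\eta}.$$
If $\sigma(h,e)\le\eta$, this follows from Chebyshev's inequality. Otherwise it follows from (F5) with $U=1/\eta$ and $x=(1-2\eta)\sqrt{2\log n}$, because $\sigma-2\eta\le(1-2\eta)\sigma$ and $(1-2\eta)^2<1-\eta$.

Put $y_h=(1-\eta)b_+(h)-2\eta u_n$. By (10),
$$\mathbb P\big(Y_1(h)\ge y_h\big)\ge\pi(\eta)n^{-1+\eta}.$$

We now use the double-sample argument of Haussler and Welzl (1987). Let $\mathcal B$ be the event that some $h$ has $\max_jY_j(h)<y_h-\eta u_n$. Draw $n$ new blocks. Given such an $h$, for large $n$, at least $k=\pi(\eta)n^\eta/2$ new blocks satisfy $Y(h)\ge y_h$ with probability at least $1/2$.

On the $2n$ blocks, the vectors $(Y_j(h)-y_h)_j$ have a sup-norm net of radius $\eta u_n/3$ and size $\exp(n^{o(1)})$. To obtain it, use (17) at radius $\eta u_n/(6\sqrt{2n})$ and discretize the bounded number $y_h$.

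On the joint event above, some net vector is below $-\eta u_n/2$ on every old block and above that level on at least $k$ new blocks. Exchange the $j$th old and new blocks with probability $1/2$, independently over $j$. A given net vector has this property with probability at most $2^{-k}$. Thus
$$\mathbb P(\mathcal B)\le2\exp(n^{o(1)})\,2^{-k}\to0.$$

Outside $\mathcal B$, (19) gives $\max_jY_j(h)\ge(1-C\eta)b_+(h)$ for all $h$. Since $G_+=(\max_jY_j-\bar Y)/s_n$ and $\eta$ is arbitrary, the theorem follows from (19)–(21) and Proposition 1. $\square$

### 7.5 Proof of Proposition 5

The loss class has VC dimension at most $d$. Apply Theorem 2 with $\delta=0$, $\varepsilon=1/2$ and $\tau^2=3/(16m)$. Here $B=1/\sqrt m$ and $R\le C\sqrt{d/(nm)}$, so (5) holds when $n\ge C(d+t)$. Since $b(h)^2\le C(d+t+\log n)/m$, the first claim follows from (7) and $\rho^*\ge\kappa^2$. For smaller $n$, the bound $\rho^*\ge\kappa^2$ alone suffices.

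For the converse, in every domain let the input be uniform on a shattered set of size $d$, and let the label be an independent fair coin. Every classifier is then invariant with risk $1/2$. Let $n_0$ be a large universal constant. We use
$$\frac{\rho^*(h)}{\kappa^2}\le\frac{\sum_jY_j^2}{(\bar Y-\min_jY_j)^2}.\tag{22}$$

*Case 1: $d\ge\log n$ or $n\le n_0$.* Choose $h$ to minimize the empirical risk of the first block. Then $-Y_1=\frac1{2m}\sum_x|S_x|$, where $S_x$ is the difference between the two label counts at the input $x$.

Since $m\ge d$, we have $\mathbb ES_x^2=m/d$ and $\mathbb ES_x^4\le4(m/d)^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\frac12\sqrt{m/d}$. Thus $\mathbb E(-Y_1)\ge\frac14\sqrt{d/m}$, while Cauchy–Schwarz gives $\mathbb EY_1^2\le d/(4m)$. By the Paley–Zygmund inequality, $-Y_1\ge\frac18\sqrt{d/m}$ with probability at least $1/16$.

Given the first block, the other $Y_j$ are independent and symmetric, with variance $1/(4m)$. With probability at least $1/4$, their sum is nonnegative and the sum of their squares is at most $n/m$. Then $\bar Y-Y_1\ge|Y_1|/2$, and (22) is at most $4+256n/d$. This suffices because $d\ge c(d+\log n)$ in this case.

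*Case 2: $d<\log n$ and $n>n_0$.* Fix any $h$. Since $m\ge\log n$, (F5) gives
$$\mathbb P\big(Y_j\le-c\sqrt{\log n/m}\big)\ge n^{-1/2}$$
for a small universal $c$. By independence and Markov's inequality, with probability at least $3/4-e^{-\sqrt n}$,
$$\min_jY_j\le-c\sqrt{\log n/m}\qquad\text{and}\qquad\sum_jY_j^2\le n/m.$$
The second inequality implies $|\bar Y|\le1/\sqrt m$. For $n_0$ large enough, (22) is therefore at most $Cn/\log n\le2Cn/(d+\log n)$. $\square$
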